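# Linear restrictions on Markov chains and optimality of the sample mean

Claude

*Autonomous unpublished manuscript*

Let a Markov chain be known to satisfy linear restrictions on the stationary law of two successive observations. If the restriction is reversibility, sample means remain efficient for expectations under the invariant distribution. We show that no other non-trivial linear restriction has this property. The state space is standard Borel, the constraint functions are bounded but arbitrary in number, and the joint densities are bounded and bounded away from zero. For finite chains with positive transition probabilities there is no intermediate case: under every other non-trivial linear restriction, the efficiency of some sample mean comes arbitrarily close to zero. For chains on a finite connected undirected graph, the linear restrictions without information are those imposing detailed balance on some of the blocks of the graph.

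*Keywords:* asymptotic efficiency; detailed balance; linear constraints; martingale approximation; matrix balancing

## 1. Introduction

Let $X_0,\dots,X_n$ be observations of an ergodic Markov chain with unknown transition distribution $Q$ and invariant distribution $\pi$. For a bounded function $g$ of two arguments write

$$E_ng=\frac1n\sum_{i=1}^n g(X_{i-1},X_i).$$

For $g(x,y)=f(x)$ this is the *sample mean* $E_nf$, which estimates $\pi f$. It is asymptotically efficient when nothing is known about the chain (Penev 1991; Bickel 1993; Greenwood and Wefelmeyer 1995).

Greenwood and Wefelmeyer (1999) prove that symmetrizing $g$ gives an efficient estimator when the chain is known to be reversible. They note the consequence that the sample mean stays efficient. On $m$ states, reversibility removes $(m-1)(m-2)/2$ of the $m(m-1)$ parameters, and yet it tells us nothing about $\pi$.

Reversibility is a *linear restriction*: it says that $\mathrm E\,k(X_0,X_1)=0$ in stationarity for all antisymmetric $k$. Known moments, known conditional moments, spatial symmetries and detailed balance for selected pairs of states are restrictions of the same form. Which of them also tell us nothing about $\pi$?

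We show that reversibility is alone in this respect. Consider chains whose joint density is bounded and bounded away from zero, and any family of bounded constraint functions. Unless the constraints are void or equivalent to reversibility, some sample mean is inefficient on an open dense subset of the model (Theorem 1). If the state space is also finite, the infimum of the efficiency over chains and functions is then zero (Theorem 2). When transitions are confined to the edges of a finite connected undirected graph, the only new linear restrictions without information are obtained by imposing reversibility on some of its blocks (Theorem 3).

Earlier efficiency results start from a given restriction and find the best estimator. Kessler, Schick and Wefelmeyer (2001) and Penev *et al.* (2004) treat parametric marginals. Müller, Schick and Wefelmeyer (2001) treat finitely many linear constraints by subtracting from the empirical estimator an estimated combination of the $E_nk$. Greenwood, Schick and Wefelmeyer (2001) return to the reversible model. We know of no earlier converse.

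The closest characterizations are those of Wolfer and Watanabe (2021) for finite state spaces. They show that the reversible kernels form both a mixture family and an exponential family, and that they form the smallest mixture family containing the memoryless kernels. We assume neither an exponential structure nor that the model contains any particular chain. Time reversal also appears as an ambiguity in recovering a matrix from its principal minors (Loewy 1986), or a finite chain from its occupation law (Pemmasani 2026). Those results concern identification and are not used here.

Section 2 defines linear models and gives a criterion for efficiency of sample means. Section 3 contains Theorem 1. Section 4 treats finite state spaces and contains Theorems 2 and 3. The lemmas are proved in Section 5.

## 2. Linear models and efficient estimators

Let $S$ be a standard Borel space with a probability measure $\mu$. Functions are bounded and measurable unless they are described as elements of $L_2$, and equalities hold almost everywhere. For functions $v,g$ of two arguments and $u$ of one argument put

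$$\langle v,g\rangle=\iint vg\,d\mu\,d\mu,\qquad \bar g(x,y)=g(y,x),\qquad \nabla u(x,y)=u(y)-u(x).$$

We call $\nabla u$ a *difference*. The first and second *marginals* of $v$ are

$$v_1(x)=\int v(x,y)\mu(dy),\qquad v_2(y)=\int v(x,y)\mu(dx).$$

Call $v$ a *flow* if $v_1=v_2$, that is, if $\langle v,\nabla u\rangle=0$ for all $u$. Call it *positive* if it is bounded away from zero. Let $W$ be the set of positive flows with $\langle w,1\rangle=1$, with the topology of the supremum norm.

**Assumption 1.** *The stationary law of two successive observations has a $\mu\otimes\mu$ density $w\in W$.*

Then $\pi$ has density $w_1$, and $Q(x,dy)=w(x,y)\mu(dy)/w_1(x)$. The reversed chain corresponds to $\bar w$ and has transition distribution $\bar Q$.

**Assumption 2.** *It is known that $\langle w,k\rangle=0$ for all $k$ in a given set of bounded functions.*

Let $L$ be the space of flows satisfying these constraints. We call $M=L\cap W$ a *linear model* and suppose it non-empty. Then $M$ spans $L$. Let $K$ be the space of all bounded $k$ with $\langle v,k\rangle=0$ for $v\in L$. It contains the given constraints and the differences. In the *full* model, $L$ consists of all flows. In the *reversible* model, it consists of the symmetric functions.

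Doeblin's condition holds at each $w\in W$, so Poisson equations have bounded solutions, unique up to constants. Thus for each $g$ there is a $u$ such that

$$Ag=g-\langle w,g\rangle+\nabla u\quad\text{satisfies}\quad (wAg)_1=0. \tag{2.1}$$

The function $Ag$ depends analytically on $w$, being obtained by inverting an operator that does. By the martingale approximation of Gordin and Lifšic (1978), $E_ng$ has influence function $Ag$. Asymptotic covariances and variances are therefore

$$c_w(g,h)=\langle w,Ag\,Ah\rangle,\qquad \sigma_w^2(g)=c_w(g,g).$$

Perturbing $w$ in a direction $v\in L$ and renormalizing gives the transition distribution the score

$$h_v(x,y)=\frac{v(x,y)}{w(x,y)}-\frac{v_1(x)}{w_1(x)}.$$

The local parameter space $H_0$ is the closure of these scores in $L_2(\pi\otimes Q)$. The function $Ag$ is a gradient of $\langle w,g\rangle$. A regular estimator is efficient exactly when its influence function is the gradient lying in $H_0$; see Greenwood and Wefelmeyer (1999, Sections 2 and 3). Hence $E_nf$ is efficient at $w$ if and only if $Af\in H_0$.

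We call $M$ *uninformative* if $E_nf$ is efficient for every bounded $f$ of one argument at every $w\in M$.

**Lemma 1.** *For $w\in M$ the following are equivalent.*

(i) *Every sample mean is efficient at $w$.*

(ii) *$c_w(f,k)=0$ for all $f$ of one argument and all $k\in K$.*

(iii) *For each $k\in K$ there is a $u$ such that both marginals of $w(k+\nabla u)$ vanish.*

Condition (iii) says that the martingale increment $Ak$ is also a martingale increment for the reversed chain. It is unaffected by multiplying $w$ by a constant. In an uninformative model it therefore holds for all positive flows in $L$.

If $c_w(f,k)\ne0$, the inefficiency is explicit. For any constant $b$, the estimator $E_n(f-bk)$ is regular for $\pi f$ in $M$. The choice $b=c_w(f,k)/\sigma_w^2(k)$ lowers the asymptotic variance at $w$ by $c_w(f,k)^2/\sigma_w^2(k)$.

## 3. Restrictions without information

We first show that an uninformative model contains, in its closure, chains confined to any set of positive measure. They arise by rescaling rows and columns of $w$, as in exponential tilting (Miller 1961) and matrix balancing (Osborne 1960).

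**Lemma 2.** *Let $M$ be uninformative, let $w\in L$ be positive, and put $\kappa=\log(\sup w/\inf w)$. For each set $D$ with $\mu(D)>0$ there is a $z$ with $|z|\le\kappa$ such that*

$$m_D=1_{D\times D}\,w\,e^{\nabla z}\in L.$$

*For each $k\in K$ there is a $u_D$ with $|u_D|\le 2e^{2\kappa}\|k\|_\infty$ such that both marginals of $m_D(k+\nabla u_D)$ vanish.*

When single states have positive measure, one can take $D$ to consist of two states. In general, small sets do not behave like states, because we have no control of $w$ and $k$ near the diagonal. We overcome this by adding large multiples of the flows $m_D$ to $w$, so that the chain mixes within each set before leaving it. The outcome is the following.

**Lemma 3.** *If $M$ is uninformative, every $k\in K$ is antisymmetric. Hence $L$ contains all symmetric functions.*

It remains to exclude models strictly between the reversible and the full one. Let $k$ be antisymmetric and $s$ positive and symmetric. Let $k_s=k+\nabla u_s$ be determined by $(sk_s)_1=0$. This is the usual projection in an electrical network with conductances $s$. Since $sk_s$ is antisymmetric, its second marginal vanishes too. For $\rho$ with $\int\rho\,d\mu=0$, let $z_s$ solve the Poisson equation

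$$(s\nabla z_s)_1=-\rho. \tag{3.1}$$

**Lemma 4.** *Let $M$ be uninformative and let $L$ contain all symmetric functions. Let $j\in L$ be antisymmetric and $k\in K$. For a function $a$ put $\rho(y)=\int a(x)j(x,y)\mu(dx)$. Then $\int\rho\,d\mu=0$, and*

$$k_s\nabla z_s=0\quad\text{for all positive symmetric } s.$$

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, a linear model is uninformative if and only if it is the full model or the reversible model.*

*In every other linear model $M$ there are an indicator function $f$ and a $k\in K$ such that $c_w(f,k)\neq0$ for all $w$ in an open dense subset of $M$. At these $w$ the sample mean $E_nf$ is inefficient.*

**Proof.** Sufficiency is known, and also follows from Lemma 1. In the full model, every bounded $h$ with $(wh)_1=0$ is a score $h_v$: take $v=w\{h+p(x)\}$, with $p$ solving the Poisson equation that makes $v$ a flow. In the reversible model, $K$ consists of the antisymmetric functions, so $wAk$ is antisymmetric and (iii) holds.

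Now let $M$ be uninformative and different from the reversible model. By Lemma 3, $L$ contains the symmetric functions, and hence an antisymmetric $j\ne0$. Choose $a$ such that the function $\rho$ of Lemma 4 is not zero. Having integral zero, $\rho$ is not constant.

Let $k\in K$. We show that $k$ is a difference. After adding a difference we may assume that its marginals vanish. For $s=1$ we then have $k_s=k$ and $z_s=\rho$, so Lemma 4 gives

$$k\nabla\rho=0. \tag{3.2}$$

Let $\varphi$ be a bounded measurable injection of $S$ into the real line, and put $s=1+\varepsilon k\nabla\varphi$. This function is symmetric, and positive for small $\varepsilon>0$. By (3.2) we have $s\nabla\rho=\nabla\rho$, so again $z_s=\rho$. Lemma 4 and (3.2) now give $\nabla u_s\nabla\rho=0$.

The set on which $\nabla\rho\ne0$ contains a rectangle $D\times D^c$ with $0<\mu(D)<1$. Hence $u_s$ is constant, and the marginals of $sk$ vanish. Therefore

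$$0=\langle sk,\nabla\varphi\rangle=\langle k,\nabla\varphi\rangle+\varepsilon\langle k\nabla\varphi,k\nabla\varphi\rangle=\varepsilon\langle k\nabla\varphi,k\nabla\varphi\rangle.$$

So $k$ vanishes off the diagonal, and on the diagonal by antisymmetry. Thus $K$ consists of differences and $M$ is the full model.

Finally, suppose that $M$ is not uninformative. By Lemma 1, $c_w(f,k)\ne0$ for some $w\in M$, $f$ and $k\in K$. By linearity and continuity in $f$ we may take $f$ to be an indicator. The map $w\mapsto c_w(f,k)$ is continuous, and analytic along segments in the convex set $M$. It is therefore non-zero on an open dense subset. □

**Remark.** Linearity cannot be dropped. On a finite space with at least four states, impose Kolmogorov's criterion on a single triangle:

$$w(1,2)w(2,3)w(3,1)=w(2,1)w(3,2)w(1,3).$$

The linearized constraint at $w$ is $\langle v,k\rangle=0$, where $wk$ equals $1$ on the edges of the triangle, $-1$ on their reversals and $0$ elsewhere. Both marginals of $wk$ vanish, so sample means are efficient throughout this nonlinear model.

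## 4. Finite state spaces

Let $S$ be finite, and use counting measure for $\mu$. Let $\mathcal E\subset S\times S$ be a symmetric set of allowed transitions whose graph is connected. Loops are permitted. Flows and constraints are now functions on $\mathcal E$, and positive means positive on $\mathcal E$. Lemmas 1 and 4 remain valid, since their proofs require only that Poisson equations have solutions, unique up to constants. The case $\mathcal E=S\times S$ is that of Section 2.

The closure of $M$ is the polytope $P$ of non-negative flows in $L$ with total mass one. We call $G\subset\mathcal E$ a *support* if it is the support of an element of $P$. Consider the following condition.

(R) *For every support $G$, each flow vanishing outside $G$ has the same marginal as some flow in $L$ vanishing outside $G$.*

**Lemma 5.** *If* (R) *fails, there are a function $f$ of one argument, a $k\in K$ and chains $w_\varepsilon\in M$ such that, as $\varepsilon\downarrow0$,*

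$$\liminf\sigma^2_{w_\varepsilon}(f)>0,\qquad \sigma^2_{w_\varepsilon}(f-k)=O(\varepsilon). \tag{4.1}$$

A *cycle* is a simple directed cycle, possibly of length one or two. We identify it with the indicator of its edges. This is a flow whose marginal is the indicator of its set of states.

**Lemma 6.** *If* (R) *holds, then $L$ is spanned by cycles and contains all symmetric functions on $\mathcal E$.*

**Theorem 2.** *Let $S$ be finite and $\mathcal E=S\times S$. If a linear model $M$ is neither the full nor the reversible model, there are $f$, $k\in K$ and $w_\varepsilon\in M$ satisfying* (4.1). *In particular, the infimum over $M$ of the efficiency of $E_nf$ is zero.*

**Proof.** By Lemma 5 it suffices to show that a model satisfying (R) is full or reversible. Suppose that it is not reversible. By Lemma 6, $L$ contains the symmetric functions and a cycle $\gamma$ of length at least three.

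We use the following consequence of (R). If the flows on a support $G$ are determined by their marginals, then all of them lie in $L$. Recall also that the flows on a connected set of $e$ directed edges with $p$ states form a space of dimension $e-p+1$.

First, $L$ contains a triangle. Suppose that $\gamma$ has length at least four, and let $x\to y\to z$ be consecutive on it. The union of $\gamma$ and the cycle $(xz)$ is a support, and its flows form a space of dimension three. This space contains $\gamma$, $(xz)$ and $(xyz)$, whose marginals are linearly independent. Hence $(xyz)\in L$.

Next let $(xyz)\in L$, and let $t$ be a fourth state. The union of $(xyz)$, $(xt)$ and $(yt)$ is a support with seven edges and four states, so its flows form a space of dimension four. It contains these three cycles and $(xyt)$, and their four marginals are linearly independent. Hence $(xyt)\in L$.

The reversal of a triangle in $L$ is also in $L$, since the sum of the two is symmetric. Replacing one state at a time, we obtain all triangles. Together with the symmetric functions they span all flows. □

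**Example.** On four states, assume detailed balance for one pair only: $w(1,2)=w(2,1)$. The constraint is $k=1_{(1,2)}-1_{(2,1)}$. Put $f=1_{\{3\}}-1_{\{4\}}$, and let $w_*$ be the equal mixture of the cycles $(123)$ and $(214)$.

The other cycles in the support of $w_*$ are $(12)$ and $(1423)$. On each of the four cycles, $f$ and $k$ have the same sum. The proof of Lemma 5 shows that (4.1) holds along any segment in $M$ approaching $w_*$. So detailed balance for one pair can make the sample mean arbitrarily inefficient, although detailed balance for all pairs never improves on it.

We now allow a general $\mathcal E$. Ignoring loops, a *block* of the undirected graph is a maximal connected subgraph without a cut vertex. Each edge, and each cycle of length at least three, lies in exactly one block.

**Theorem 3.** *Let $S$ be finite and $\mathcal E$ symmetric and connected. A linear model is uninformative if and only if, for some collection of blocks, it consists of all chains with $w(x,y)=w(y,x)$ on the edges of these blocks. In particular, on a 2-connected graph the only uninformative linear models are the full and the reversible one.*

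**Proof.** Consider a model of the stated form. Then $K$ is spanned by the differences and by antisymmetric functions $k$ supported on one of the chosen blocks $B$. On $B$ the flow $w$ is symmetric. Solve the Poisson equation on $B$ to obtain $u$ such that $w(k+\nabla u)$, restricted to $B$, has vanishing marginals. Extend $u$ so that it is constant along all edges outside $B$. Then $k+\nabla u$ vanishes outside $B$, and Lemma 1(iii) holds.

Conversely, let $M$ be uninformative. By Lemma 1(ii), $\sigma_w^2(f-k)\ge\sigma_w^2(f)$ throughout $M$. Lemmas 5 and 6 show that $L$ contains the symmetric functions. We claim that each block $B$ has at least one of the following properties:

(a) every antisymmetric $j\in L$ vanishes on $B$;

(b) every $k\in K$ sums to zero along every cycle in $B$.

The claim suffices. Indeed, the elements of $L$ satisfy detailed balance on the blocks with property (a). Conversely, the antisymmetric part of any flow satisfying these equations is a linear combination of cycles in the other blocks. It therefore lies in $L$ by (b).

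Suppose that both properties fail for $B$. Then $j(x,y)\ne0$ for an antisymmetric $j\in L$ and an edge $(x,y)$ of $B$, and some $k\in K$ has non-zero sum along a cycle in $B$.

Every edge $e$ of $B$ lies on a cycle with non-zero $k$-sum. For if $e$ is not on the given cycle in either direction, 2-connectedness provides a path through $e$ that joins two of its states and otherwise avoids it. The given cycle then splits into two cycles through $e$, and one of them has non-zero sum.

Fix such a cycle $\gamma$ through $e$. Let $s$ equal $1$ on $\gamma$ and its reversal, and $\delta$ elsewhere. The function $k_s$ minimizes $\langle s,(k+\nabla u)^2\rangle$ over $u$. As $\delta\downarrow0$, its values along $\gamma$ therefore converge to the minimizer for $\gamma$ alone, which is the non-zero average of $k$ along $\gamma$. So $k_s(e)$ is a rational function of $s$ that does not vanish identically. Hence there is a positive symmetric $s$ for which $k_s$ is non-zero on every edge of $B$.

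Apply Lemma 4 with this $s$ and $a=1_{\{x\}}$, so that $\rho=j(x,\cdot)$. It gives $\nabla z_s=0$ on $B$. Let $T$ be the set of states that can be reached from $y$ without using an edge of $B$. All edges leaving $T$ belong to $B$, and $y$ is the only neighbour of $x$ in $T$. Summing (3.1) over $T$ gives $0=-j(x,y)$, a contradiction. □

**Remark.** We do not know whether Theorem 2 extends to all linear models on infinite state spaces. Theorem 3 does not cover graphs with one-way transitions.

## 5. Proofs of the lemmas

**Proof of Lemma 1.** For $v\in L$ and $k\in K$, relation (2.1) gives

$$\langle w,h_vAk\rangle=\langle v,Ak\rangle=\langle v,k\rangle=0.$$

Thus $Ak$ is orthogonal to $H_0$, and (i) implies (ii).

For $f$ of one argument let $q-Qq=f-\pi f$. Then $Af(x,y)=q(y)-Qq(x)$, and hence

$$c_w(f,k)=\int q\,(wAk)_2\,d\mu.$$

Every bounded $q$ arises from some $f$. So (ii) implies $(wAk)_2=0$, which gives (iii).

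Assume (iii), and let $p-\bar Qp=f-\pi f$. The function $v=w(x,y)\{p(x)+q(y)\}$ has marginals $w_1(p+Qq)$ and $w_1(\bar Qp+q)$, which agree. Any flow of this form lies in $L$, because

$$\langle v,k\rangle=\langle v,k+\nabla u\rangle=\langle w(k+\nabla u),\,p(x)+q(y)\rangle=0. \tag{5.1}$$

Since $h_v=Af$, we obtain (i). □

**Proof of Lemma 2.** Let $c$ be bounded and bounded away from zero, and put $a=\log c$. For a positive flow $v$ define

$$Z(v)=v(x,y)\{a(x)+a(y)+\nabla u(x,y)\},$$

where $u$ is chosen so that $Z(v)$ is a flow. The condition on $u$ is

$$\int(v+\bar v)(x,y)\nabla u(x,y)\mu(dy)=-\int(v-\bar v)(x,y)a(y)\mu(dy).$$

This is a Poisson equation for the symmetric flow $v+\bar v$, and its right side has integral zero. Hence $Z$ is well defined. It is bounded and Lipschitz on each set of flows lying between two positive constants. By (5.1) it maps positive flows in $L$ into $L$.

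Solve $\dot w_t=Z(w_t)$ with initial value $w$ in the Banach space $L$. The solution has the form

$$w_t(x,y)=c(x)^tc(y)^t\,w(x,y)\,e^{\nabla z_t(x,y)},\qquad \int z_t\,d\mu=0.$$

Equality of its marginals reads

$$e^{2z_t(x)}=\frac{\int w(x,y)c(y)^te^{z_t(y)}\mu(dy)}{\int w(y,x)c(y)^te^{-z_t(y)}\mu(dy)}. \tag{5.2}$$

Numerator and denominator each vary with $x$ by a factor of at most $e^\kappa$. So $z_t$ has oscillation at most $\kappa$, and the solution exists up to $t=1$. Write $w_c$ and $z_c$ for the values at $t=1$.

The transition distribution of $w_c$ dominates $e^{-2\kappa}$ times the probability measure proportional to $c\,d\mu$. The series solution $u_c$ of (2.1) for $w_c$ and $k$ therefore satisfies $|u_c|\le2e^{2\kappa}\|k\|_\infty$. By Lemma 1, both marginals of $w_c(k+\nabla u_c)$ vanish.

Now take $c=1_D+\varepsilon1_{D^c}$ and let $\varepsilon\downarrow0$. Along a subsequence, the functions $ce^{\pm z_c}$ converge weakly in $L_2(\mu)$. By (5.2), $z_c$ then converges almost everywhere to some $z$. Hence $w_c\to m_D$ boundedly, and $m_D\in L$.

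Given $k$, pass to a further subsequence along which $u_c$ converges weakly to some $u_D$. The bound and the marginal conditions carry over to the limit. □

**Proof of Lemma 3.** Fix $w\in M$ and $k\in K$, and let $m_D,u_D$ be as in Lemma 2. Let $D_1,D_2$ be disjoint sets of positive measure. Put $\tilde k=k+\nabla u$, where $u=u_{D_i}$ on $D_i$ and $u=0$ elsewhere. Write

$$I_{il}=\iint_{D_i\times D_l}w\tilde k\,d\mu\,d\mu,\qquad J_{il}=\iint_{D_i\times D_l}w\,d\mu\,d\mu.$$

We first prove

$$I_{11}=I_{22}=0,\qquad I_{12}/J_{12}+I_{21}/J_{21}=0. \tag{5.3}$$

We treat two cases together. In the first, $D=D_1$, $m=m_{D_1}$ and $\zeta=0$. In the second, $D=D_1\cup D_2$, $m=m_{D_1}+m_{D_2}$ and $\zeta=\theta1_{D_2}$, where $e^\theta J_{12}=e^{-\theta}J_{21}$. In both cases put $v=1_{D\times D}\,we^{\nabla\zeta}$. It suffices to show that $\langle v,\tilde k\rangle=0$. The first case then gives $I_{11}=0$, and $I_{22}=0$ by symmetry. The second gives $e^\theta I_{12}+e^{-\theta}I_{21}=0$.

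For $t>0$, apply Lemma 2 to the positive flow $w+tm\in L$ and the set $D$. Since $me^{\nabla\zeta}=m$, we obtain a bounded $z$, depending on $t$, with

$$(v+tm)e^{\nabla z}\in L.$$

This flow is orthogonal to $\nabla z$, and so is $m$. Therefore

$$\eta_t:=\big\langle v+tm,\,(e^{\nabla z}-1)\nabla z\big\rangle=-\langle v,\nabla z\rangle=\int(v_1-v_2)z\,d\mu.$$

The integrand defining $\eta_t$ is non-negative. By the choice of $\zeta$, the function $v_1-v_2$ has integral zero over each $D_i\subset D$. We may thus centre $z$ separately on these sets. Since $m$ is bounded away from zero on each $D_i\times D_i$, we get

$$\eta_t\le C\langle m,|\nabla z|\rangle,$$

with $C$ independent of $t$.

For $\delta>0$ and real $r$ we have

$$|r|\le\delta+C_\delta\,r(e^r-1),\qquad C_\delta=(1-e^{-\delta})^{-1}.$$

Hence $\eta_t\le C\delta\langle m,1\rangle+CC_\delta\eta_t/t$. As $\delta$ is arbitrary, $\eta_t\to0$ for $t\to\infty$. The same inequality then gives $\langle v,|\nabla z|\rangle\to0$.

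Put $\psi(r)=e^r-1-r$, so that $0\le\psi(r)\le r(e^r-1)$. Both marginals of $m\tilde k$ vanish, so $\langle m(1+\nabla z),\tilde k\rangle=0$. Since $\tilde k\in K$,

$$0=\big\langle(v+tm)e^{\nabla z},\tilde k\big\rangle=\langle v,\tilde k\rangle+\langle v\nabla z,\tilde k\rangle+\big\langle(v+tm)\psi(\nabla z),\tilde k\big\rangle.$$

The last two terms are together at most $\|\tilde k\|_\infty\{\langle v,|\nabla z|\rangle+\eta_t\}$ in absolute value, and this tends to zero. This proves (5.3).

Now take increasing finite partitions $\mathcal P_N$ generating the $\sigma$-field of $S$, and ignore null cells. Let $[g]_N$ be the function obtained by averaging $g$ with respect to $\mu\otimes\mu$ over products of cells. Define $u_N=u_D$ on each $D\in\mathcal P_N$, and put $g_N=k+\nabla u_N$. By Lemma 2 the $g_N$ are uniformly bounded. By (5.3), the function $[wg_N]_N/[w]_N$ is antisymmetric. Moreover,

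$$\left|\frac{[wg_N]_N}{[w]_N}-[g_N]_N\right|\le\frac{\|g_N\|_\infty}{\inf w}\,\big[\,|w-[w]_N|\,\big]_N,$$

and the right side tends to zero in $L_1$ by martingale convergence. Since $[\nabla u_N]_N$ is antisymmetric, it follows that $[k+\bar k]_N\to0$ in $L_1$. Hence $k+\bar k=0$. □

**Proof of Lemma 4.** The marginals of the antisymmetric flow $j$ are both equal and opposite, so they vanish. This gives $\int\rho\,d\mu=0$.

The function $k$ is antisymmetric, being orthogonal to all symmetric functions. For small $\varepsilon>0$ the flow $s+\varepsilon j\in L$ is positive. By Lemma 1 there is a $k'=k+\nabla u$ for which both marginals of $(s+\varepsilon j)k'$ vanish. Now $sk'$ is antisymmetric and $jk'$ is symmetric. Adding and subtracting the two marginal equations gives $(sk')_1=(jk')_1=0$. Thus $k'=k_s$ and $(jk_s)_1=0$.

Integrating the last equation against $a$ gives

$$\int\rho u_s\,d\mu=-\iint a(x)j(x,y)k(x,y)\mu(dx)\mu(dy).$$

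The right side does not depend on $s$.

By (3.1), $\langle s\nabla z_s,\nabla u\rangle=2\int\rho u\,d\mu$ for all $u$. Let $s'$ be another positive symmetric function. Since the marginals of $sk_s$ and $s'k_{s'}$ vanish,

$$0=\langle s\nabla z_s,\,k_{s'}-k_s\rangle=\langle s\nabla z_s,\,k_{s'}\rangle=\langle s-s',\,k_{s'}\nabla z_s\rangle.$$

Take $s'=s+tb$ with $b$ symmetric, divide by $t$ and let $t\to0$. We obtain $\langle b,k_s\nabla z_s\rangle=0$. The choice $b=k_s\nabla z_s$ completes the proof. □

**Proof of Lemma 5.** Let (R) fail for the support $G$ of $w_*\in P$. Let $L(G)$ be the space of flows in $L$ vanishing outside $G$. There is a function $f$ of one argument that is orthogonal to $L(G)$, but has $\langle v,f\rangle\ne0$ for some flow $v$ vanishing outside $G$. Subtracting a multiple of $w_*$ from $v$, we may assume that $\langle v,1\rangle=0$.

The orthogonal complement of $L(G)$ is the sum of $K$ and the functions vanishing on $G$. Hence $f=k+g$ with $k\in K$ and $g=0$ on $G$.

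Fix $w_0\in M$ and put $w=w_\varepsilon=(1-\varepsilon)w_*+\varepsilon w_0$. By the Cauchy–Schwarz inequality,

$$\langle v,f\rangle^2=\langle v,Af\rangle^2\le\sigma_w^2(f)\sum_G v^2/w.$$

The sum stays bounded as $\varepsilon\downarrow0$, which proves the first part of (4.1).

Write $Ag=g^\circ+\nabla u$ with $g^\circ=g-\langle w,g\rangle$. Since $g$ vanishes on $G$, both $\langle w,|g^\circ|\rangle$ and $\langle w,(g^\circ)^2\rangle$ are $O(\varepsilon)$. Let $\omega$ be the oscillation of $u$. By (2.1),

$$\langle w,(\nabla u)^2\rangle=2\pi\{u(u-Qu)\}=2\langle w,u(x)g^\circ\rangle\le C\varepsilon\omega.$$

The left side is at least $C'\varepsilon\omega^2$ with $C'>0$, because $w\ge\varepsilon w_0$ and the graph is connected. So $\omega$ is bounded and $\langle w,(\nabla u)^2\rangle=O(\varepsilon)$. Therefore $\sigma_w^2(f-k)=\sigma_w^2(g)=O(\varepsilon)$. □

**Proof of Lemma 6.** If $G$ is the support of a relative interior point of a face of $P$, that face spans $L(G)$. We also use the fact that a non-negative flow is a non-negative combination of cycles.

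Let $G$ be the support of a vertex of $P$. Then $L(G)$ has dimension one. By (R), all cycles in $G$ have proportional marginals, and hence the same set of states. Fix one of them. Any further edge of $G$ would be a chord or a loop, and would create a cycle on fewer states. So each vertex of $P$ is a normalized cycle, and $L$ is spanned by cycles.

Since $P$ contains a positive flow, each edge of $\mathcal E$ lies on one of these vertex cycles. In particular, all loops of $\mathcal E$ belong to $L$.

Let $(x,y)\in\mathcal E$ with $x\ne y$. We must show that the cycle $(xy)$ lies in $L$. Let $\gamma$ be a vertex cycle through $(x,y)$; we may assume that it has length at least three. The coordinate $(y,x)$ vanishes at $\gamma$ but not on all of $P$. A polytope lies in the cone at a vertex spanned by the directions to the adjacent vertices (Ziegler 1995, Lemma 3.6). Hence some vertex cycle $\gamma'$ adjacent to $\gamma$ contains $(y,x)$.

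For $G=\gamma\cup\gamma'$, the space $L(G)$ is spanned by $\gamma$ and $\gamma'$, and $G$ contains the cycle $(xy)$. Let $V,V'$ be the sets of states of $\gamma,\gamma'$. By (R),

$$1_{\{x,y\}}=\alpha1_V+\beta1_{V'}$$

for some $\alpha,\beta$. Evaluating at $x$ gives $\alpha+\beta=1$, so $V\cap V'=\{x,y\}$. Evaluating at a third state of $V$ gives $\alpha=0$. Thus $V'=\{x,y\}$, and $(xy)=\gamma'\in L$. □
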